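# THE EXACT COST OF EXPLICIT INVERSES OF RESIDUAL RECTIFIER UNITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible residual unit $x\mapsto x+\max(0,Wx+b)$ is normally inverted by iteration, whereas a network of affine layers, additive coupling layers and leaky rectifiers is inverted by a formula. We determine the cost of rewriting the first as the second, exactly and in the same dimension $n$. If $W$ is nonsingular, $2^n-1$ leaky rectifiers suffice. For generic $W$ this number is also necessary, however small $W$ is and however many affine and coupling layers are used. If $W$ is supported on a graph, both statements hold with the number of connected vertex sets in place of $2^n-1$. When every neuron is counted, a generic invertible unit and its inverse each take $2^{\Theta(n)}$ one-neuron residual units, with affine layers between them. An invertible unit with a generic zero-padded $3\times3$ kernel on an $N\times N$ image takes $2^{\Theta(N^2)}$ leaky rectifiers.

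## 1. Introduction

There are two common ways to make the input of a neural network recoverable from its hidden layers. The first uses layers that can be undone by a formula, as in NICE [3], Real NVP [4] and i-RevNet [5]. The second keeps the residual architecture, restricts its weights, and recovers the input by iteration [2]. Wang, An, Liu and Li [12] follow the second route for the unit
$$F(x)=x+\max(0,Wx+b),\qquad x\in\mathbb R^n. \tag{1}$$
Their fixed-point algorithm inverts $F$ when $W$ is nonsingular and $2I+W+W^T$ is positive definite.

In this paper we ask whether the iteration can be removed by a change of architecture. Can an invertible unit (1) be rewritten exactly as a network of the first kind on $\mathbb R^n$, and at what cost? The unit has only $n$ rectifiers, so Gaussian elimination suggests that polynomially many elementary steps might suffice. We show that the rewriting is possible for every nonsingular $W$, and that its generic cost is exponential and can be found exactly.

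The contributions are as follows. They concern exact representation without extra coordinates, and invertible units with nonsingular $W$.

i) If $W$ is supported on a graph with $c$ nonempty connected vertex sets, then $F$ is a composition of affine layers, at most $10c$ additive coupling layers and at most $c$ leaky rectifiers (Theorem 3). For a full matrix, $c=2^n-1$.

ii) For generic $W$ on that graph, $c$ leaky rectifiers are necessary, even if arbitrary $C^1$ diffeomorphisms are allowed as additional layers (Theorem 6). We also determine which sets of leaky slopes suffice for a given unit (Corollary 7).

iii) With only affine layers and one-neuron residual units, $2^{O(n)}$ units suffice for $F$ and for $F^{-1}$. For a generic full matrix, at least $2^n-1$ are needed (Theorem 8).

iv) Weight sharing does not remove the exponential cost. For a generic zero-padded $3\times3$ kernel on a $28\times28$ image, at least $2^{216}$ leaky rectifiers are needed (Theorem 10).

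**Related work:** Teshima et al. [10] prove that affine coupling networks approximate a large class of diffeomorphisms. One of their steps factors a map close to the identity into maps that change one coordinate. Our construction starts with a step of the same kind. Koehler, Mehta and Risteski [6] ask how many coupling layers represent a *linear* map exactly, and Urschel [11] shows that the worst-case answer is six. We give an exact count for a nonlinear layer.

Lower bounds for invertible networks appear in [6, 7]. Those concerning approximation are polynomial in the dimension [7], or at most linear in the number of parameters of the target [6]. Kong and Chaudhuri [7] also use the locally constant Jacobian of rectifier flows to rule out certain exact transports of densities. Our bound is for exact representation, and it is exponential in $n$ for a target with $n^2+n$ parameters.

The closest method is that of Krishnan and Mossel [8]. They use linear independence of function values over $\mathbb Q$ to prove $w^d=\Omega(2^n)$ for ordinary networks of width $w$ and depth $d$ that compute a certain function exactly. That inequality permits small networks at depth $n$. We use multiplicative independence of Jacobian determinants, which needs invertible layers but gives an exponential bound at every depth. To our knowledge, neither this bound nor the matching construction has appeared before.

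**Organization.** Section 2 factors transforms that change a single coordinate, and Section 3 applies this to residual units. Section 4 proves optimality. Section 5 bounds the total number of neurons, Section 6 treats convolutions, and Section 7 concludes.

## 2. Factorisation of single-coordinate transforms

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $t^+=\max(0,t)$ and $t^-=\max(0,-t)$, coordinatewise for vectors. A function is *piecewise linear* (PL) if it is continuous and has finitely many affine pieces on polyhedra. These are exactly the functions computed by rectifier networks [1].

An *explicit network* is a finite composition of three kinds of layers on $\mathbb R^n$:

- an invertible affine map;
- a *coupling layer*, which adds to one coordinate a PL function of the others;
- a *leaky rectifier of slope* $a>0$, which applies $\lambda_a(t)=t+(a-1)t^+$ to one coordinate.

We have
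$$\lambda_a\circ\lambda_{a'}=\lambda_{aa'},\qquad \lambda_{1/a}(t)=-\lambda_a(-t)/a. \tag{2}$$
Each layer is undone by a layer of the same kind, so an explicit network is inverted by reading it backwards. Let $\kappa(F)$ be the least number of leaky rectifiers in an explicit network equal to $F$. Then $\kappa(F)=\kappa(F^{-1})$.

The exact count rests on an identity in the plane.

**Lemma 1.** *For every $a>0$, the map*
$$T_a(s,t)=\big(s,\ t+(a-1)\min(s^+,t^+)\big)$$
*is a composition of linear maps, five coupling layers and one leaky rectifier of slope $a$.*

For $s>0$, the second coordinate bends twice as a function of $t$, so the obvious factorisation uses two leaky rectifiers. One of them can be saved by changing $s$ temporarily.

**Proof.** The case $a=1$ is trivial. Let $a>1$ and $\gamma=a-1$. Three coupling layers carry out
$$(s,t)\to(u,t)\to(u,v)\to(r,v),\qquad u=s-t^+,\quad v=t-\gamma u^+,\quad r=u-v^-/\gamma .$$
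Considering the two signs of $v$ gives
$$t^+=(v+\gamma u^+)^+=v^++(\gamma u^+-v^-)^+=v^++\gamma r^+ .$$
Hence
$$s=u+t^+=\lambda_a(r)+v^++v^-/\gamma .$$
One leaky rectifier and a fourth coupling layer therefore take $(r,v)$ to $(s,v)$. Since $u^+=s^+-\min(s^+,t^+)$, we have $v+\gamma s^+=t+\gamma\min(s^+,t^+)$. A fifth coupling layer completes $T_a$.

For $a<1$, we have $T_a=L^{-1}\circ T_{1/a}^{-1}\circ L$ with $L(s,t)=(as,t)$. It suffices to invert the network for $T_{1/a}$. $\square$

Write points as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$. A *band* is a set
$$B=\{(y,t):\psi(y)<t<\chi(y)\},$$
where $\psi$ is PL or identically $-\infty$, $\chi$ is PL or identically $+\infty$, and at least one of them is finite. We do not require $\psi\le\chi$. The band is *simple* if one bound is infinite, or if its thickness $\phi=\chi-\psi$ satisfies
$$\phi(y+s\xi)=\phi(y)+s\quad\text{for all }y,s \tag{3}$$
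for some vector $\xi$.

Put $\beta=\psi$ if $\psi$ is finite and $\beta=\chi$ otherwise. Define
$$m_B(y,t)=\max\big(\psi(y),\min(t,\chi(y))\big)-\beta(y)=\omega_B\big(y,t-\beta(y)\big). \tag{4}$$
Here $\omega_B(y,\tau)$ equals $\tau^+$ if $\chi=+\infty$, equals $-\tau^-$ if $\psi=-\infty$, and equals $\min(\phi(y)^+,\tau^+)$ otherwise. For fixed $y$, the function $m_B$ has slope $1$ on the fibre of $B$ and slope $0$ elsewhere.

**Lemma 2.** *Let $G(y,t)=(y,g(y,t))$ with $g$ PL, and let $B_1,\dots,B_q$ be disjoint simple bands. Suppose that, almost everywhere, $\partial_tg=a_j>0$ on $B_j$ and $\partial_tg=1$ outside the bands. Then $G$ is an explicit network with $q$ leaky rectifiers, of slopes $a_1,\dots,a_q$, and at most $9q+1$ coupling layers.*

**Proof.** For $0\le j\le q$, put
$$g_j(y,t)=t+\sum_{i\le j}(a_i-1)m_{B_i}(y,t),\qquad E_j(y,t)=(y,g_j(y,t)).$$
The bands are disjoint, so each $g_j(y,\cdot)$ is an increasing bijection. The PL function $g-g_q$ has zero $t$-derivative almost everywhere, and hence equals
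$$\theta(y)=g(y,0)-g_q(y,0). \tag{5}$$
Thus $G$ is $E_q$ followed by one coupling layer. Since $E_0$ is the identity, it remains to factor each $E_j\circ E_{j-1}^{-1}$.

Let $t'=g_{j-1}(y,t)$ and
$$\beta_j'(y)=g_{j-1}(y,\beta_j(y)). \tag{6}$$
The function $g_{j-1}(y,\cdot)$ is increasing and has slope one on the fibre of $B_j$. That fibre is empty or has $\beta_j(y)$ as an endpoint. Therefore $m_{B_j}(y,t)=\omega_{B_j}(y,t'-\beta_j'(y))$. The coupling layer $\tau=t'-\beta'_j(y)$ then conjugates $E_j\circ E_{j-1}^{-1}$ to
$$(y,\tau)\mapsto\big(y,\ \tau+(a_j-1)\omega_{B_j}(y,\tau)\big). \tag{7}$$

If one bound of $B_j$ is infinite, the last coordinate of (7) is $\lambda_{a_j}(\tau)$ or $-\lambda_{a_j}(-\tau)$.

Otherwise, choose linear coordinates $y=(\bar y,s)$ in which $\xi=(0,1)$. By (3), $\phi(y)=s+\phi(\bar y,0)$. The coupling layer that replaces $s$ by $\phi(y)$ conjugates (7) to $T_{a_j}$ on the last two coordinates, and Lemma 1 applies.

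In every case we have used one leaky rectifier and at most $2+2+5$ coupling layers. $\square$

## 3. Factorisation of residual units

For $S\subseteq[n]$, let $D_S$ be the diagonal projection onto the coordinates in $S$. Put
$$d_S=\det(I+D_SW)=\det(I+WD_S).$$
This is the principal minor of $I+W$ indexed by $S$, with $d_\emptyset=1$. It is also the Jacobian determinant of $F$ where exactly the neurons in $S$ are active.

We use the theorem of Samelson, Thrall and Wesler [9]: *a continuous map of $\mathbb R^n$ that is linear on each orthant is bijective if and only if the determinants of its linear pieces are nonzero and have the same sign.* The inverse of such a bijection is PL.

If $W$ is nonsingular, the substitution $z=Wx+b$, also used in [12], conjugates $F$ to
$$\Phi(z)=z+Wz^+ .$$
Thus $F$ is invertible exactly when all $d_S$ are positive. This holds in particular when $2I+W+W^T$ is positive definite.

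Let $\Gamma$ be an undirected graph on $[n]$. We say that $W$ is *supported on* $\Gamma$ if $W_{ij}=0$ whenever $i\neq j$ and $ij$ is not an edge. Let $c(\Gamma)$ be the number of nonempty vertex sets that induce connected subgraphs.

**Theorem 3.** *Let $W$ be nonsingular and supported on $\Gamma$, and let $F$ be invertible. Then $F$ is an explicit network with at most $c(\Gamma)$ leaky rectifiers and at most $10c(\Gamma)$ coupling layers. Every slope is a ratio of two principal minors of $I+W$.*

For the complete graph, $c(\Gamma)=2^n-1$. For a path, $c(\Gamma)=n(n+1)/2$, which covers one-dimensional zero-padded convolutions with three taps.

**Proof.** *Step 1: one neuron at a time.* Let $w_1,\dots,w_n$ be the columns of $W$, and put
$$\Phi_k(z)=z+\sum_{j\le k}w_jz_j^+ .$$
The linear pieces of $\Phi_k$ have determinants among the $d_S$, so $\Phi_k$ is a PL homeomorphism. We have $\Phi=G_n\circ\dots\circ G_1$, where
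$$G_k(p)=\Phi_k\big(\Phi_{k-1}^{-1}(p)\big)=p+w_k\,z_k(p)^+,\qquad z(p)=\Phi_{k-1}^{-1}(p).$$

Fix $k$, and choose linear coordinates $p=(y,t)$ in which $w_k=(0,1)$. Then $G_k(y,t)=(y,g(y,t))$ with $g=t+z_k(y,t)^+$.

For $S\subseteq[k-1]$, let
$$\zeta^S=(I+WD_S)^{-1}w_k .$$
Put $\sigma_j=1$ for $j\in S\cup\{k\}$ and $\sigma_j=-1$ for the other $j\le k$. Let $O_S=\{z:\sigma_jz_j>0\text{ for all }j\le k\}$. On $\Phi_{k-1}(O_S)$ we have $\partial_tz=\zeta^S$. By the matrix determinant lemma,
$$\partial_tg=1+\zeta^S_k=d_{S\cup\{k\}}/d_S>0 \tag{8}$$
there. Where $z_k<0$, we have $\partial_tg=1$.

*Step 2: merging regions.* The sets $S$ with $\zeta^S_k=0$ give slope one and can be ignored. For any other $S$, write $\zeta=\zeta^S$ and put
$$J=\{j\le k:\zeta_j\ne0\},\qquad Z_S=\{z:\sigma_jz_j>0\text{ for all }j\in J\}.$$
Note that $k\in J$. Since $W$ is nonsingular, every $T\subseteq[k-1]$ satisfies
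$$\zeta^T=\zeta\iff D_T\zeta=D_S\zeta\iff T\cap J=S\cap J .$$
Hence $Z_S$ depends only on $\zeta$. Up to a null set, it is the union of the $O_T$ with $\zeta^T=\zeta$. Different vectors $\zeta$ therefore give disjoint open sets. Moreover, (8) holds almost everywhere on $B=\Phi_{k-1}(Z_S)$.

*Step 3: $B$ is a simple band.* Let $V=[k-1]\setminus J$, and define
$$\Theta(z)=z+\sum_{j\in S\cap J}w_jz_j+\sum_{j\in V}w_jz_j^+ .$$
The linear pieces of $\Theta$ have determinants among the $d_T$, so $\Theta$ has a PL inverse $h$. Since $\Theta=\Phi_{k-1}$ on $Z_S$,
$$B=\{p:\sigma_jh_j(p)>0\text{ for all }j\in J\}.$$

If a vector $\eta$ vanishes on $V$, then $\Theta(z+s\eta)=\Theta(z)+s(I+WD_S)\eta$ for all $z$ and $s$. Equivalently,
$$h\big(p+s(I+WD_S)\eta\big)=h(p)+s\eta . \tag{9}$$
Taking $\eta=\zeta$ gives, for $j\in J$,
$$h_j(y,t)=\zeta_j\big(t-\ell_j(y)\big),\qquad \ell_j(y)=-h_j(y,0)/\zeta_j .$$
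Split $J$ into $J_+$ and $J_-$ according to the sign of $\sigma_j\zeta_j$. Then $B$ is the band with
$$\psi=\max_{j\in J_+}\ell_j,\qquad \chi=\min_{j\in J_-}\ell_j . \tag{10}$$

If $J_+$ or $J_-$ is empty, the band is simple. Otherwise, take $\eta_j=-\zeta_j$ on $J_-$ and $\eta_j=0$ elsewhere. Let $(\xi,\tau)$ be the $(y,t)$-coordinates of $(I+WD_S)\eta$. Equation (9) gives
$$\ell_j(y+s\xi)=\ell_j(y)+s\tau-s\eta_j/\zeta_j .$$
So the translation by $s\xi$ adds $s\tau$ to $\psi$ and $s\tau+s$ to $\chi$. This proves (3).

*Step 4: counting bands.* Let $C$ be the component of $k$ in the subgraph induced by $S\cup\{k\}$, and let $C_0=C\setminus\{k\}$. The equation
$$\zeta^{C_0}=w_k-\sum_{j\in C_0}w_j\zeta^{C_0}_j$$
shows that $\zeta^{C_0}$ is supported on $C$ and its neighbours. It therefore vanishes on $S\setminus C_0$, and so $\zeta^S=\zeta^{C_0}$.

The number of bands for $G_k$ is thus at most the number of connected sets with largest element $k$. Apply Lemma 2 and sum over $k$. This gives at most $c(\Gamma)$ leaky rectifiers, with slopes (8), and at most $9c(\Gamma)+n\le10c(\Gamma)$ coupling layers. $\square$

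### 3.1. The explicit inverse algorithm

The proof gives a finite procedure for solving $F(x)=u$.

1) Let $p=Wu+b$.

2) For $k=n,\dots,1$, pass to the coordinates in which $w_k=(0,1)$ and subtract (5) from the last coordinate. Undo the band transforms of Lemma 2 in reverse order, using one leaky rectifier for each, and return to the original coordinates.

3) Output $x=W^{-1}(p-b)$.

All layers in this procedure depend only on $W$ and $b$.

## 4. Optimality of the factorisation

The lower bound holds for a much larger class of layers. A *layer of order at most $\nu$* is a locally bi-Lipschitz homeomorphism $H$ of $\mathbb R^n$ such that
$$|\det H'(x)|=\rho(x)\,\iota(x)\quad\text{almost everywhere}.$$
Here $\rho$ is continuous and positive, and $\iota$ takes values in a set $\{1,a_1,\dots,a_\nu\}$ of positive numbers. We call the $a_i$ the *jumps* of the layer. The *total order* of a composition is the sum of the orders of its layers.

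The following layers have order zero:

- invertible affine maps;
- $C^1$ diffeomorphisms;
- additive and affine coupling layers [3, 4] with locally Lipschitz coupling functions.

A leaky rectifier has one jump, its slope. A bijection computed by a network with $k$ rectifiers has at most $2^k$ Jacobians, so its order is at most $2^k-1$. A layer and its inverse have the same order.

**Lemma 4.** *Let $W$ be nonsingular and $F$ invertible. Suppose that $F=H_L\circ\dots\circ H_1$ near $x_0=-W^{-1}b$, and let $a_1,\dots,a_m$ list the jumps of all the layers. Then for each $S\subseteq[n]$ there is $\varepsilon(S)\in\{-1,0,1\}^m$ such that*
$$d_S=\prod_{i=1}^m a_i^{\varepsilon_i(S)}. \tag{11}$$

**Proof.** Locally bi-Lipschitz homeomorphisms are differentiable almost everywhere and preserve null sets, so the chain rule holds almost everywhere. Hence there is a positive continuous function $\rho$ such that, for almost every $x$ near $x_0$,
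$$\det F'(x)=\rho(x)\prod_i a_i^{\delta_i(x)},\qquad \delta(x)\in\{0,1\}^m .$$

The region with active set $S$ contains a nonempty open cone with vertex $x_0$. In this cone, choose a sequence tending to $x_0$ along which the formula holds and $\delta$ has a constant value $\delta^S$. In the limit,
$$d_S=\rho(x_0)\prod_i a_i^{\delta_i^S}.$$
Dividing by the same equation for $S=\emptyset$ gives (11). $\square$

A statement holds for *generic* $W$ in a linear space of matrices if it holds outside the zero set of a nonzero polynomial on that space. All our spaces contain $I$, so generic matrices may be taken nonsingular. Nonzero polynomials are *multiplicatively independent* if no nontrivial product of their integer powers is identically one.

**Lemma 5.** *Suppose that $d_{S_1},\dots,d_{S_q}$ are multiplicatively independent as polynomials on such a space. Then, for generic $W$ and every $b$ with $F$ invertible, every composition that agrees with $F$ near $x_0$ has total order at least $q$.*

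**Proof.** There are finitely many $q\times(q-1)$ matrices with entries in $\{-1,0,1\}$. For each, fix a nonzero integer vector $(v_1,\dots,v_q)$ in its left kernel.

Suppose that the total order is less than $q$. The rows $\varepsilon(S_i)$, padded with zeros, form one of these matrices. By (11),
$$\prod_i d_{S_i}^{\,v_i}=1$$
for one of the fixed vectors. After clearing denominators, $W$ is a zero of one of finitely many nonzero polynomials. $\square$

**Theorem 6.** *For generic $W$ supported on $\Gamma$, and every $b$ with $F$ invertible, every composition that agrees with $F$ near $x_0$ has total order at least $c(\Gamma)$. Consequently,*
$$\kappa(F)=\kappa(F^{-1})=c(\Gamma).$$
*In particular, $\kappa(F)=2^n-1$ for a generic invertible unit with a full weight matrix.*

Every sufficiently small $W$ gives an invertible unit. The theorem therefore applies to almost every $W$ near zero, where the algorithms of [2] and [12] both converge.

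**Proof.** Use as variables the entries $M_{ij}$ of $M=I+W$ for which $i=j$ or $ij$ is an edge. Let $C$ be a nonempty connected set. We show that $d_C$ is irreducible, by the classical argument for generic determinants.

Every variable with $i,j\in C$ occurs in $d_C$, through the identity permutation or a transposition. Suppose $d_C=PQ$. Since $d_C$ has degree one in the variables of each row, all those variables occur in one factor and not in the other. The same holds for each column. Row $i$ and column $i$ share $M_{ii}$, and row $i$ and column $j$ share $M_{ij}$ when $ij$ is an edge. By connectivity, one factor contains all the variables and the other is constant.

Different sets $C$ involve different diagonal variables. By unique factorisation, the $c(\Gamma)$ polynomials $d_C$ are multiplicatively independent. Lemma 5 gives the lower bound, and Theorem 3 gives equality. $\square$

**Corollary 7.** *Let $W$ be nonsingular and $F$ invertible.*

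*(a) $F$ is an explicit network with all slopes in a set $A\subseteq(0,\infty)$ if and only if every $d_S$ lies in the multiplicative group generated by $A$.*

*(b) Let $W$ be a generic full matrix. Suppose that $F$ or $F^{-1}$ is a composition of layers of order zero and $L$ invertible rectifier networks, each with at most $k\ge1$ rectifiers. Then $L\ge(2^n-1)/(2^k-1)$.*

**Proof.** In (a), necessity follows from Lemma 4, and sufficiency from Theorem 3 and (2). Part (b) follows from Theorem 6. $\square$

With one fixed leaky slope $a$, the representable units with nonsingular $W$ are thus exactly those whose minors $d_S$ are all integer powers of $a$.

### 4.1. An example with integer weights

Let $W_{ii}=2^i$ and $W_{ij}=1$ for $i\ne j$. This matrix is positive definite, and
$$d_S=\Big(\prod_{i\in S}2^i\Big)\Big(1+\sum_{i\in S}2^{-i}\Big).$$
Up to powers of two, these minors run through all integers in $[2^n,2^{n+1})$. They therefore run through all odd primes below $2^{n+1}$, again up to powers of two.

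These primes are multiplicatively independent modulo powers of two. A subgroup of an abelian group with $m$ generators has rank at most $m$, so Lemma 4 gives
$$\kappa(F)\ge\pi(2^{n+1})-1=\Omega(2^n/n),$$
where $\pi$ is the prime-counting function.

## 5. Networks of one-neuron residual units

The quantity $\kappa$ does not charge for the functions inside coupling layers. We now count every rectifier. A *one-neuron unit* is an invertible unit (1) with $b=0$ whose weight matrix has a single nonzero entry. Up to affine layers, these include the leaky rectifiers, by (2), and the *elementary shears* $x_i\leftarrow x_i+\gamma x_j^+$ with $i\ne j$.

**Theorem 8.** *Let $W$ be nonsingular and $F$ invertible. Then $F$ and $F^{-1}$ are each compositions of invertible affine layers and $O(n^22^{10n})$ one-neuron units. For a generic full matrix $W$, each requires at least $2^n-1$ such units.*

We have not tried to optimise the constant in the exponent. The proof needs a bound on the cost of one coupling layer.

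A partition of $\mathbb R^m$ has *level $r$* if it has at most $2^r$ parts, each defined by at most $r$ strict or weak affine inequalities. A continuous function has *level $r$* if it is affine on each part of such a partition. Levels add under common refinement and do not increase under affine substitution. Comparing two functions that are affine on the parts adds at most one to the level.

**Lemma 9.** *A coupling layer on $\mathbb R^n$ whose function has level $r$ is a composition of invertible affine layers and at most $n^22^{2r+3}$ elementary shears.*

**Proof.** Let $f$ have level $r$ on $\mathbb R^m$, where $m=n-1$. We may assume that $f$ is not affine. Choose coordinates $(y,t)$ on $\mathbb R^m$ so that no hyperplane of the partition is parallel to the $t$-axis. The nonempty interiors of the parts are then bands. The bounds $\psi_j$ and $\chi_j$ of each band are a maximum and a minimum of at most $r$ affine functions in total.

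Let $\gamma_j$ be the value of $\partial_tf$ on the $j$th band, and put $\mu_j=\max(\psi_j,\min(t,\chi_j))$. Comparing $t$-derivatives gives
$$f(y,t)=f(y,0)+\sum_j\gamma_j\big(\mu_j(y,t)-\mu_j(y,0)\big).$$
The function $f(\cdot,0)$ again has level $r$. By induction on dimension, $f$ is an affine function plus a linear combination of at most $2m2^r$ max–min expressions. Each involves at most $r+1$ affine functions.

Write each expression as a minimum of maxima. By inclusion–exclusion, it is a linear combination of maxima $\max_{i\in A}\ell_i$ over subsets of its affine functions.

Following Wang and Sun [13], we reduce to subsets with affinely independent gradients. Suppose that the gradients indexed by $A$ are affinely dependent. Then convex combinations over two disjoint nonempty sets $P,Q\subset A$ differ by a constant. After exchanging $P$ and $Q$ if necessary, $\min_P\ell_i\le\max_Q\ell_i$ everywhere. It follows that
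$$\sum_{R\subseteq P}(-1)^{|R|}\max_{i\in A\setminus R}\ell_i=0 .$$
Indeed, at a given point, choose $i\in P$ whose value is at most the maximum over $Q$, and pair the sets $R$ that differ only in $i$. The identity expresses the maximum over $A$ through maxima over proper subsets. Repeating it leaves at most $2^{r+1}$ maxima for each expression, all with affinely independent gradients.

In suitable affine coordinates on $\mathbb R^m$, each remaining maximum is an affine function plus $\max(0,u_1,\dots,u_p)$, where $p\le m$. For $i=2,\dots,p$, perform
$$u_{i-1}\leftarrow u_{i-1}-u_i,\qquad u_i\leftarrow u_i+u_{i-1}^+ .$$
The coordinate $u_p$ now holds the maximum of the original $u_1,\dots,u_p$. Add the required multiple of $u_p^+$ to the coordinate changed by the coupling layer, and undo the preceding steps. This takes at most $2m$ elementary shears.

The total is at most $2m2^r\cdot2^{r+1}\cdot2m\le n^22^{2r+3}$. $\square$

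**Proof of Theorem 8.** The lower bound follows from Theorem 6. For the upper bound, we inspect the coupling functions used in Theorem 3.

The map $h$ of Step 3 is linear on the images under $\Theta$ of the half-open orthants in the coordinates $V$. It therefore has level $n$. After at most $n$ comparisons, both bounds (10) are affine on a common partition of level $2n$. By (4), the functions $m_{B_i}(y,\beta_j(y))$ and $m_{B_i}(y,0)$ have level $4n+2$. The function $g(y,0)$ has level $n$.

Each $G_k$ has at most $2^{n-1}$ bands. Thus (5) and (6) are sums of at most $2^n$ functions of level $4n+2$. The other coupling functions are restrictions of thicknesses, which have level $2n$, and those of Lemma 1, which have level one.

There are at most $10\cdot2^n$ coupling layers. Applying Lemma 9 to each summand gives at most
$$10\cdot2^n\cdot2^n\cdot n^22^{8n+7}$$
elementary shears, together with fewer than $2^n$ leaky rectifiers. Reading the network backwards gives the same bound for $F^{-1}$. $\square$

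## 6. Factorisation of convolutional layers

The residual unit trained in [12] uses a depthwise $3\times3$ convolution. Its weights are shared, so the genericity in Theorem 6 does not cover it. Let $W$ be the zero-padded $3\times3$ convolution on one $N\times N$ channel. Then $n=N^2$, but $W$ has only nine parameters.

**Theorem 10.** *Let $N\ge5$ and $q=\lfloor(N+1)/3\rfloor$. For a generic kernel, and every $b$ with $F$ invertible,*
$$2^{q(N-4)}\le\kappa(F)\le2^{N^2}-1 .$$
*The lower bound also holds for the total order of every composition that agrees with $F$ near $x_0$.*

At the MNIST resolution $N=28$, the lower bound is $2^{216}$. It also applies to generic depthwise layers with several channels, since their principal minors include those of one channel.

**Proof.** The upper bound is Theorem 3. For the lower bound, we construct $2^{q(N-4)}$ sets of pixels with multiplicatively independent minors.

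Index pixels by (row, column). For $0\le j<q$, let strip $j$ consist of rows $3j+1,3j+2$ and columns $2,\dots,N-1$. Traverse even strips from left to right and odd strips from right to left. Build a set $S$ as follows.

1) In each strip, choose one pixel per column. The first lies in row $3j+1$, the last lies in row $3j+2$, and the other $N-4$ choices are free.

2) For $j<q-1$, add the pixel $(3j+3,N)$ if $j$ is even and $(3j+3,1)$ if $j$ is odd.

3) Add the pixels $(3,1)$ and $(2,1)$.

In the eight-neighbour graph, $S$ induces a path that begins $(3,1),(2,1),(1,2)$. Its first edge is vertical, and every other edge is horizontal or diagonal. All these paths have the same length. The sequence of edge types determines $S$, because a step within a strip changes row exactly when it is diagonal.

Restrict to kernels of the form
$$\begin{bmatrix}\delta&\gamma&\delta\\ \alpha&0&\alpha\\ \delta&\gamma&\delta\end{bmatrix}.$$
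In path order, the principal submatrix of $I+W$ on $S$ is symmetric and tridiagonal, with unit diagonal. Its off-diagonal entries are $u_1=\gamma$ and $u_i\in\{\alpha,\delta\}$ for $i\ge2$.

Let $P_i$ be the determinant of the trailing block that starts at position $i$, with the empty determinant equal to one. Then $P_i=P_{i+1}-u_i^2P_{i+2}$. Writing $f_i=P_i/P_{i+1}$, we obtain
$$d_S=P_3\,(f_2-\gamma^2),\qquad f_i=1-u_i^2/f_{i+1},$$
where $f_i=1$ at the last position.

For $i\ge2$, each $f_i$ is a power series in $\alpha,\delta$ with constant term one. Before the last position, its quadratic part is $-u_i^2$. Hence $f_2$ determines $u_2$, then $f_3$, and in turn the whole sequence of edge types.

The minors $d_S$ are therefore polynomials of degree one in $\gamma^2$, over the field $\mathbb R(\alpha,\delta)$, with pairwise distinct roots. They are multiplicatively independent. A relation on the space of all kernels would restrict to a relation on these kernels, so they are independent on the full space as well. Lemma 5 completes the proof. $\square$

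## 7. Conclusion

Every invertible residual rectifier unit with a nonsingular weight matrix can be rewritten as an explicitly invertible network in the same dimension. For generic weights on a graph, the least number of leaky rectifiers is exactly the number of nonempty connected vertex sets. This is $2^n-1$ for a fully-connected unit, and the cost remains exponential in the number of pixels for a generic $3\times3$ convolution. Fixed-point algorithms avoid this cost by reaching the inverse only in the limit.

The lower bounds do not apply to approximation or to inputs padded with extra zero coordinates. We also leave open whether the inverse of a generic unit is a composition of affine layers and polynomially many units with $n$ neurons each. Corollary 7 rules this out for units with at most $(1-\epsilon)n$ neurons, for every fixed $\epsilon>0$.

## REFERENCES

[1] R. Arora, A. Basu, P. Mianjy and A. Mukherjee, Understanding deep neural networks with rectified linear units, *International Conference on Learning Representations*, 2018.

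[2] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen, Invertible residual networks, *International Conference on Machine Learning*, 2019, 573–582.

[3] L. Dinh, D. Krueger and Y. Bengio, NICE: Non-linear independent components estimation, arXiv:1410.8516.

[4] L. Dinh, J. Sohl-Dickstein and S. Bengio, Density estimation using Real NVP, arXiv:1605.08803.

[5] J.-H. Jacobsen, A. Smeulders and E. Oyallon, i-RevNet: Deep invertible networks, arXiv:1802.07088.

[6] F. Koehler, V. Mehta and A. Risteski, Representational aspects of depth and conditioning in normalizing flows, *International Conference on Machine Learning*, 2021. arXiv:2010.01155.

[7] Z. Kong and K. Chaudhuri, The expressive power of a class of normalizing flow models, *International Conference on Artificial Intelligence and Statistics*, 2020. arXiv:2006.00392.

[8] N. Krishnan and E. Mossel, Depth lower bounds for ReLU networks with binary inputs, preprint, arXiv:2606.18540.

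[9] H. Samelson, R. M. Thrall and O. Wesler, A partition theorem for Euclidean $n$-space, *Proc. Amer. Math. Soc.*, **9** (1958), 805–807.

[10] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama, Coupling-based invertible neural networks are universal diffeomorphism approximators, *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.11469.

[11] J. Urschel, Representing the special linear group with block unitriangular matrices, arXiv:2305.00485.

[12] R. Wang, S. An, W. Liu and L. Li, Fixed-point algorithms for inverse of residual rectifier neural networks, *Math. Found. Comput.*, **4** (2021), 31–44.

[13] S. Wang and X. Sun, Generalization of hinging hyperplanes, *IEEE Trans. Inform. Theory*, **51** (2005), 4425–4431.
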